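# Imitation Learning in Discounted Linear MDPs from Short Demonstrations

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far expert demonstrations can be shortened in discounted linear MDPs of dimension $d$. Suppose that demonstrations are on average $\kappa$ times shorter than the effective horizon. For $\kappa\le2$ this costs only logarithmic factors. For $\kappa>2$, long horizons and small accuracy $\varepsilon$, we prove that every algorithm needs

$$\Big(\frac{\kappa^2}{4(\kappa-1)}\Big)^{d}\,\frac1{\varepsilon^2}$$

demonstrations, up to factors polynomial in $d$ and $\kappa$, even if it knows the dynamics. We give a matching algorithm for the linear MDPs of Viano, Skoulakis and Cevher. The same base remains asymptotically optimal for all linear MDPs. This follows from an extension of the Aldous–Shepp inequality from Markov chains with few states to Markov chains of low rank. Finally, for demonstrations of fixed length, the factor $\log(1/\varepsilon)$ in the usual length requirement can be replaced by $\min\{d,\log(1/\varepsilon)\}$, and by nothing of smaller order.

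## 1 Introduction

In imitation learning, a learner must compete with an expert under an unknown cost, using recorded trajectories of that expert. Viano, Skoulakis and Cevher [18] study this problem in discounted linear MDPs. Let $H=(1-\gamma)^{-1}$. Their algorithm ILARL comes within $\varepsilon H$ of the expert's value using $\widetilde O(d/\varepsilon^2)$ demonstrations. It needs neither an exploration assumption nor a model of the expert. It does rely on the following property of the data.

**Assumption. Full length demonstrations.** *Each demonstration continues with probability $\gamma$ at every step (the protocol of [18]), or has length at least $H\log(1/\varepsilon)$ (their concentration lemma, taken from [14]).*

This is demanding, because the task fixes $\gamma$ while the expert decides when a recording ends. There is also reason to hope that it can be removed. Under a stationary expert in a linear MDP, the expected features obey a linear recurrence of order $d$. The first $O(d)$ steps therefore determine the whole future, whatever the value of $\gamma$. We ask how many demonstrations this extrapolation takes.

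**Our contribution.** We prove that **demonstrations can be shortened by a factor of two, and any further constant factor has a cost exponential in $d$** (Theorem 1). The exponential cost is already present for a deterministic optimal expert, known dynamics and the in-expectation criterion of [18].

We then show that **the lower bound is tight, including the base of the exponential** (Theorem 2). Under the normalization of [18], the high probability bounds match at every accuracy, up to polynomial factors and a constant rescaling of $\varepsilon$. For arbitrary linear MDPs the extra gap is $\kappa^{o(d)}$ as the mean demonstration length grows. The reason is that **a Markov chain of rank $d$ measures long times essentially no better than a chain with $d+1$ states** (Lemma 2 and Theorem 4).

Finally, **the critical fixed length is $\Theta(H\min\{d,\log(1/\varepsilon)\})$** (Theorem 3).

**Related Works.**

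*Table 1. Demonstrations under the normalization of [18], for small $\varepsilon$ and large $H$. We omit factors polynomial in $d$, $\log(1/\varepsilon)$, and $\kappa$ or $H/L$.*

| Length | Demonstrations | Type | Source |
|---|---|---|---|
| Geometric with $\kappa=1$, or $L\ge H\log(1/\varepsilon)$ | $\varepsilon^{-2}$ | Upper | [18] |
| Geometric, any $\kappa$ | $\varepsilon^{-\max\{2,\kappa\}}$ | Upper | Reweighting (Remark 2) |
| Geometric, $\kappa>2$ | $\big(\frac{\kappa^2}{4(\kappa-1)}\big)^d\varepsilon^{-2}$ | Upper and lower | **Theorems 1, 2** |
| Fixed, $L\gtrsim dH$ | $\varepsilon^{-2}$ | Upper | **Theorem 3** |
| Fixed, $d\lesssim L\lesssim dH$ | $\Theta(dH/L)^d\,\varepsilon^{-2}$ | Upper and lower | **Theorem 3** |

Since [18], the interaction complexity has been reduced to order $\varepsilon^{-2}$ [8], and interaction has been removed when expert actions are observed [9]. Lower bounds on the number of demonstrations appear in [4, 8, 12, 17]. These works use expert data that cover the horizon of the task, and we know of no minimax result for shorter data. Dang et al. [2] truncate demonstrations and account for the unseen part by a bias term. Poiani et al. [11] optimize rollout lengths in Monte Carlo evaluation.

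The closest statistical problem is that of Tran et al. [16], who infer discounted outcomes from short experiments by off-policy evaluation. Guarantees of that kind, including the linear ones of [3], depend on a coverage coefficient that is taken as given. We compute how bad the coverage can be.

Aldous and Shepp [1] proved that the Erlang law is the least variable absorption time on a given number of states, and O'Cinneide [10] strengthened this to the convex order. These results do not cover low rank chains, which may have arbitrarily many states. A linear recurrence alone is not enough either: matrix-exponential laws can be far more concentrated than Erlang laws of the same order [5].

## 2 Background and Notation

We consider a finite MDP $(\mathcal S,\mathcal A,P,c,\nu_0)$ with $|c|\le1$ and $\gamma\in[2/3,1)$. The expert $\pi_E$ is an arbitrary stationary policy. We write $\mathrm{Geo}(z)$ for the law on $\{0,1,\dots\}$ that gives probability $z^h$ to $\{h,h+1,\dots\}$. The occupancy measure $d^\pi$ is the law of the state action pair at an independent $\mathrm{Geo}(\gamma)$ time. The law of the expert's state at a $\mathrm{Geo}(z)$ time is $\nu_z$. Performance is measured by

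$$\mathrm{gap}(\pi)=\langle c,d^\pi-d^{\pi_E}\rangle .$$

Thus the accuracy $\epsilon$ of [18] equals $\varepsilon H$.

**Short demonstrations.** A *geometric demonstration* is an expert trajectory $(s_h,a_h)_{h=0}^{T}$ with an independent $T\sim\mathrm{Geo}(\rho)$, where $0<\rho\le\gamma$. We set

$$\lambda=\frac{\rho}{1-\rho},\qquad \kappa=\frac{\gamma H}{\lambda}=\frac{1/\rho-1}{1/\gamma-1},\qquad \kappa_0=\frac{\log\rho}{\log\gamma}\in[1,\kappa].$$

Here $\lambda$ is the mean number of transitions and $\kappa$ is the shortening factor. A *demonstration of length $L$* is $(s_h,a_h)_{h<L}$.

The learner receives $N$ independent demonstrations. It knows everything except $c$ and $\pi_E$. We denote by $N^\star(\varepsilon)$ the least $N$ for which some learner achieves $\mathrm{gap}\le\varepsilon$ with probability at least $0.9$ on every instance. The notation $\widetilde O(X)$ hides factors polylogarithmic in $X$.

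### 2.1 Setting

**Assumption 1. Linear MDP** [6]. There is a known matrix $\Phi$ with rows $\phi(s,a)\in\mathbb R^d$ such that $P=\Phi M$ and $c=\Phi\mathbf w$.

**Assumption 2. Normalization** [18]. Every row of $\Phi$ and of $M$ has $\ell_1$ norm at most $1$, and $\|\mathbf w\|_2\le1$.

Assumption 2 restricts the dynamics. Indeed,

$$1=\sum_{i,s'}\phi_i(s,a)M_{i,s'}\le\sum_{i,s'}|\phi_i(s,a)M_{i,s'}|\le1,$$

so every summand is nonnegative and $P=|\Phi||M|$, with absolute values taken entrywise. Hence $P$ has *nonnegative rank* at most $d$. Assumption 1 alone bounds only the rank.

We work in the span of the features and let $\mathcal K$ be their convex hull. We use the norm

$$\|v\|_\Phi=\sup\{\mathbf w^\top v:\|\Phi\mathbf w\|_\infty\le1\},$$

which is at most $1$ on $\mathcal K$. By John's theorem there is a Euclidean norm $|\cdot|$ with $|v|\le\|v\|_\Phi\le\sqrt d\,|v|$.

Let $\mu=\Phi^\top d^{\pi_E}$. Given an estimate $\hat\mu$, a policy $\hat\pi$ that minimizes $\|\Phi^\top d^\pi-\hat\mu\|_\Phi$ satisfies

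$$\mathrm{gap}(\hat\pi)\le2\|\hat\mu-\mu\|_\Phi.\tag{1}$$

## 3 Main Results and Techniques

For $x\in(0,1]$ and real $k>0$, define

$$F_k(x)=\big(1+\kappa(x^{-1/k}-1)\big)^k,\qquad G_d(x)=\min\{F_d(x),x^{-\kappa_0}\},\qquad \Psi_d(\varepsilon)=\max_{\varepsilon\le x\le1}\frac{x^2}{\varepsilon^2}G_d(x).$$

**Theorem 1.** *Consider geometric demonstrations under Assumptions 1 and 2, with $d\ge4$ and $\varepsilon\le1/8$. Then*

$$N^\star(\varepsilon)\ge\kappa^{-3}\,\Psi_d(8\varepsilon).$$

*Moreover, guaranteeing $\mathbb E[\mathrm{gap}]\le\varepsilon$ requires $N\ge\frac12\kappa^{-3}G_d(4\varepsilon)$, even if the expert is deterministic and optimal.*

**Theorem 2.** *Let $\kappa\ge2$ and $\varepsilon,\delta\in(0,1/2)$. Under Assumptions 1 and 2, Algorithm 1 achieves $\mathrm{gap}\le\varepsilon$ with probability $1-\delta$ using*

$$\widetilde O\big(d^4\kappa^3\,\Psi_d(\varepsilon/32)\log(1/\delta)\big)$$

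*geometric demonstrations. Under Assumption 1 alone, if $\lambda\ge2$, the same bound holds with an additional factor $\kappa^{O(d\lambda^{-1/4})}$.*

**Remark 1.** Let

$$B(\kappa)=\frac{\kappa^2}{4(\kappa-1)},\qquad y_\star=\frac{\kappa}{2(\kappa-1)}.$$

If $\kappa\le2$, then $\Psi_d(\varepsilon)=\varepsilon^{-2}$. If $\kappa>2$ and $\gamma\ge y_\star$, Lemma 5 gives

$$\Psi_d(\varepsilon)=\begin{cases}B(\kappa)^d\,\varepsilon^{-2},&\varepsilon\le y_\star^d,\\ G_d(\varepsilon),&\varepsilon\ge y_\star^d.\end{cases}$$

In the second range, Theorem 2 with $\delta=\varepsilon$ also matches the in-expectation lower bound. At $4\varepsilon=y_\star^d$, that lower bound equals $B(\kappa)^d/(32\kappa^3\varepsilon^2)$. So the factor $B(\kappa)^d$ is unavoidable under the criterion of [18] as well.

**Remark 2.** The case $\kappa\le2$ is handled by the standard reweighting of a random truncation; see [13]. Weight the last feature $\phi(s_T,a_T)$ by

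$$\omega=\frac{1-\gamma}{1-\rho}\Big(\frac\gamma\rho\Big)^T\mathbb 1\{\gamma^T>\varepsilon\}.$$

This estimates $\mu$ with bias at most $\varepsilon$, and $\mathbb E\omega^2\le\log(e/\varepsilon)\max\{1,\varepsilon^{2-\kappa_0}\}$. Hence $\widetilde O(d\,\varepsilon^{-\max\{2,\kappa_0\}})$ demonstrations suffice.

**Theorem 3.** *Consider demonstrations of length $L$.*

*(i) Under Assumptions 1 and 2, for every integer $1\le k\le\min\{d,\log_2(1/\varepsilon)\}-3$,*

$$N^\star(\varepsilon)\ge\frac1{50\,\varepsilon^2}\Big(\frac{\gamma kH}{4eL}\Big)^k.$$

*(ii) Let $2\le\kappa\le\gamma H$, $L\ge1100\,dH/\kappa$ and $\varepsilon<1/2$. Under Assumptions 1 and 2,*

$$N^\star(\varepsilon)\le\widetilde O\big(d^4\kappa^3B(\kappa)^d\varepsilon^{-2}\big).$$

*For $\kappa=2$ this bound is $\widetilde O(d^4\varepsilon^{-2})$, and it holds under Assumption 1 alone.*

### 3.1 Technique overview

**Hiding a decision behind a clock.** The hard instance delays the expert's only meaningful action until a random time $\tau$. That action has weight $x=\mathbb E\gamma^\tau$ in the value, and a demonstration shows it with probability $\mathbb E\rho^\tau$. A sequence of $k$ geometric waiting times makes this probability $1/F_k(x)$.

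**No better clock exists.** To keep time accurately, a chain must change its expected remaining lifetime in small steps. We show that rank $d$ forces this quantity to stay near $d+1$ fixed values, up to the size of a typical step. This gives a variance bound. Applied under every exponential tilt, the bound becomes a differential inequality whose solution is $F$.

**From clocks to coverage.** An alarm that may ring at each visit to a set $U$ is a clock. So the clock bound controls $\nu_\gamma(U)$ in terms of $\nu_\rho(U)$, simultaneously for all $U$. This is the coverage that a regression estimate of $\mu$ needs.

## 4 Warm up: The Lower Bounds

Fix an integer $k\ge0$ and $p\in(0,1]$. The states are $0,1,\dots,k,+,-$, the initial state is $0$, and the actions are $+$ and $-$. The dynamics are as follows.

- From $i<k$, either action leads to $i+1$ with probability $p$ and stays at $i$ otherwise.
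- From $k$, action $\pm$ leads to state $\pm$.
- The states $\pm$ are absorbing.

Take $\phi(s,a)=P(\cdot|s,a)$ and $M=I$, and consider the two costs given by $\mathbf w_\pm=\mp\frac12(e_+-e_-)$. After padding with zeros, Assumptions 1 and 2 hold for every $d\ge k+3$. The hitting time $\tau$ of state $k$ does not depend on the policy, and

$$\mathbb Ez^\tau=\Big(1+\frac{1/z-1}{p}\Big)^{-k}.\tag{2}$$

**Lemma 1.** *Let $x=\mathbb E\gamma^\tau$, and let $r$ be the probability that a demonstration contains $(s_\tau,a_\tau)$. If $x\ge8\varepsilon$, then $N^\star(\varepsilon)\ge x^2/(50r\varepsilon^2)$. If $x=4\varepsilon$, then $\mathbb E[\mathrm{gap}]\le\varepsilon$ against deterministic optimal experts requires $N\ge1/(2r)$.*

*Proof.* For any policy, possibly history dependent, let $u=\mathbb E[\gamma^\tau\mathbb 1\{a_\tau=+\}]/x\in[0,1]$. Let $u_E=\pi_E(+|k)$. Under $\mathbf w_\pm$, the gap equals $\pm x(u_E-u)$.

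For the first claim, pair $\mathbf w_\pm$ with $u_E=\frac12\pm\Delta$, where $\Delta=2\varepsilon/x\le\frac14$. Success forces $u>\frac12$ in one instance and $u<\frac12$ in the other. The two laws of the data must therefore be at total variation distance at least $0.8$. Their KL divergence is

$$Nr\cdot2\Delta\log\frac{1+2\Delta}{1-2\Delta}\le16Nr\Delta^2.$$

Pinsker's inequality gives $0.64\le32Nr\varepsilon^2/x^2$.

For the second claim, pair $\mathbf w_+$ with $u_E=1$ and $\mathbf w_-$ with $u_E=0$. The total variation distance is at most $Nr$. The two expected gaps sum to $x(1-\mathbb E_+u+\mathbb E_-u)\ge4\varepsilon(1-Nr)$. This is at most $2\varepsilon$ only if $Nr\ge\frac12$. ∎

*Proof of Theorem 1.* Given $x\le\gamma$, choose

$$k=\min\{d-3,\lfloor\log_\gamma x\rfloor\}\ge1,\qquad p=\frac{1/\gamma-1}{x^{-1/k}-1}\le1.$$

By (2), we have $\mathbb E\gamma^\tau=x$ and $1/r=1/\mathbb E\rho^\tau=F_k(x)$. Lemma 5 gives $F_k(x)\ge\kappa^{-3}G_d(x)$. Taking $x=4\varepsilon$ in Lemma 1 proves the second claim.

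For $8\varepsilon\le x\le\gamma$, Lemma 1 gives

$$N^\star(\varepsilon)\ge\frac{x^2G_d(x)}{50\kappa^3\varepsilon^2}.$$

For $x>\gamma$ we have $x^2G_d(x)\le x^2F_1(x)\le\kappa$, so the same inequality follows from the instance with $k=0$. Maximizing over $x\ge8\varepsilon$ proves the first claim. ∎

*Proof of Theorem 3(i).* Take $p=1/\gamma-1$. Then $x=2^{-k}\ge8\varepsilon$, and

$$r=\mathbb P(\tau<L)\le\binom Lkp^k\le(eLp/k)^k.$$

Lemma 1 gives the result. ∎

## 5 Lifetimes of Low Rank Markov Chains

Let $Q$ be a finite substochastic matrix. Run the corresponding chain from any initial distribution, sending the missing mass to a cemetery state. The *lifetime* $\sigma\ge1$ is the hitting time of the cemetery, and we set $z^\infty=0$ for $z<1$.

**Lemma 2.** *Suppose that $\sigma$ is almost surely finite from every state, and let $m=\mathbb E\sigma$. Then*

$$\operatorname{Var}\sigma+m\ \ge\ \frac{(m-b)_+^2}{D}\tag{3}$$

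*in each of the following cases.*

*(a) $Q$ has nonnegative rank at most $d$, with $D=d+1$ and $b=0$.*

*(b) $Q$ has rank at most $d$, with $D=(1+12\eta)(d+1)$ and $b=(d+1)/\eta^3$, for any $\eta\in(0,1/4]$.*

*Proof.* (a) The theorem of [1] states that the absorption time $\Theta$ of a continuous time chain with $n$ transient states satisfies $\operatorname{Var}\Theta\ge(\mathbb E\Theta)^2/n$.

Take a nonnegative factorization of $Q$, and normalize the nonzero rows of the right factor to be distributions. Each transition then either kills the chain or draws one of $d$ indices, and the next state is drawn from the row of that index. Add one index for the initial distribution. The indices form a chain on at most $d+1$ states with lifetime $\sigma$. Giving each step an independent $\mathrm{Exp}(1)$ duration produces an absorption time with mean $m$ and variance $\operatorname{Var}\sigma+m$.

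(b) Suppose first that the initial state is deterministic. Let $f(s)=\mathbb E_s\sigma$, with $f=0$ at the cemetery. Set $\Delta_t=f(s_{t+1})-f(s_t)$ and $v(s)=\mathbb E_s\Delta_0^2$. Before absorption, $\Delta_t$ has conditional mean $-1$. Since $\sigma-m=\sum_{t<\sigma}(\Delta_t+1)$ is a sum of martingale increments,

$$V:=\operatorname{Var}\sigma+m=\mathbb E\sum_{t<\sigma}\Delta_t^2=\mathbb E\sum_{t<\sigma}v(s_t).$$

*Step 1: the values of $f$ cluster.* Let $I_s$ be the closed interval with center $f(s)$ and radius $\sqrt{2v(s)}$. By Markov's inequality, $\mathbb P_s(f(s_1)\in I_s)>\frac12$.

Suppose that $I_{s^1},\dots,I_{s^j}$ are pairwise disjoint and avoid $0$. Consider the $j\times j$ matrix whose $(i,i')$ entry is

$$\sum_{s'}Q(s^i,s')\,\mathbb 1\{f(s')\in I_{s^{i'}}\}.$$

It is nonnegative, its row sums are at most $1$, and its diagonal entries exceed $\frac12$. So it is strictly diagonally dominant, and hence invertible. Its rank is at most that of $Q$, which gives $j\le d$.

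Among the intervals that avoid $0$, repeatedly select the leftmost right endpoint and delete all intervals containing it. The intervals whose endpoints are selected are pairwise disjoint, so at most $d$ points are selected. Let $Z$ consist of these points and $0$. Then

$$\operatorname{dist}(f(s),Z)\le\sqrt{2v(s)}\qquad\text{for every }s.\tag{4}$$

*Step 2: crossing the gaps costs variance.* The set $Z$ cuts $[0,m]$ into at most $\bar d=d+1$ intervals $[z_{i-1},z_i]$, of lengths $\ell_i$. Define $g(y)=2(z_i-y)$ on each $[z_{i-1}+\eta\ell_i,z_i]$, and $g=0$ elsewhere. Then

$$\int_0^mg=(1-\eta)^2\sum_i\ell_i^2\ge\frac{(1-\eta)^2m^2}{\bar d},\qquad g(y)\le\frac2\eta\operatorname{dist}(y,Z).$$

The function $g(y)+2y$ is nondecreasing. Therefore, for all real $y$ and $y'$,

$$\int_y^{y'}g\ge g(y)(y'-y)-(y'-y)^2.$$

Sum this inequality along the path $f(s_0)=m,\dots,f(s_\sigma)=0$ and take expectations. Using (4) and Cauchy–Schwarz,

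$$\frac{(1-\eta)^2m^2}{\bar d}\le V+\mathbb E\sum_{t<\sigma}g(f(s_t))\le V+\frac2\eta\sqrt{2mV}\le\Big(\sqrt V+\frac{\sqrt{2m}}\eta\Big)^2.$$

Since $\sqrt{2m\bar d}/\eta\le\eta m+\bar d/(2\eta^3)$, we obtain

$$\sqrt{\bar dV}\ge(1-2\eta)m-\frac{\bar d}{2\eta^3}\ge(1-2\eta)(m-b).$$

This inequality extends to a random initial state, by the law of total variance and the concavity of the square root. Finally, $(1-2\eta)^{-2}\le1+12\eta$ on $[0,1/4]$. ∎

We can now show that the clock of Section 4 is essentially the best one.

**Theorem 4.** *Let $\kappa\ge2$ and $x=\mathbb E\gamma^\sigma>0$, where $\sigma$ may be infinite. Then*

$$\mathbb E\rho^\sigma\ge\frac1{K\,G_d(x)},\qquad K=\begin{cases}\kappa&\text{if $Q$ has nonnegative rank at most $d$,}\\ \kappa^{1+96(d+1)\lambda^{-1/4}}&\text{if $Q$ has rank at most $d$ and $\lambda\ge1$.}\end{cases}\tag{5}$$

*If $Q$ has rank at most $d$ and $\lambda\ge1$, then also*

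$$\mathbb E[\sigma\rho^\sigma]\le68(d+1)(1+\lambda)\,\mathbb E\rho^\sigma.\tag{6}$$

*Proof.* For $u>0$, let $z=1/(1+u)$ and $f_z(s)=\mathbb E_sz^\sigma$. On the states with $f_z>0$, consider the kernel $zQ(s,s')f_z(s')/f_z(s)$, with the initial distribution reweighted by $f_z$. The lifetime of this chain is finite, and its law is that of $\sigma$ reweighted by $z^\sigma$. Diagonal scaling and restriction increase neither the rank nor the nonnegative rank. So the mean $m_u$ and variance $\operatorname{Var}_u$ of the reweighted law satisfy (3).

Let $\Lambda(u)=-\log\mathbb E(1+u)^{-\sigma}\ge0$. Differentiating,

$$\Lambda'(u)=\frac{m_u}{1+u},\qquad\Lambda''(u)=-\frac{\operatorname{Var}_u+m_u}{(1+u)^2}\le-\frac{(\Lambda'(u)-b)_+^2}{D}.$$

Define

$$\psi(u)=\Lambda(0^+)+\int_0^u(\Lambda'-b)_+,\qquad \chi=e^{\psi/D}.$$

Then $\psi(u)\le\Lambda(u)\le\psi(u)+bu$. On the initial interval where $\Lambda'>b$, the differential inequality gives $\chi''\le0$. Beyond that interval, $\chi$ is constant. Hence $\chi$ is concave.

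Since $\chi(0)\ge1$, concavity gives $\chi(\kappa u)\le1+\kappa(\chi(u)-1)$. At $u=1/\gamma-1$ we have $\kappa u=1/\lambda$ and $\chi(u)\le x^{-1/D}$. Therefore, by Lemma 5,

$$\frac1{\mathbb E\rho^\sigma}\le e^{b/\lambda}F_D(x)\le e^{b/\lambda}\kappa^{D-d}F_d(x).$$

In case (a) of Lemma 2, the prefactor is $\kappa$. In case (b), take $\eta=\lambda^{-1/4}/4$. Then $b/\lambda=64(d+1)\lambda^{-1/4}$ and $D-d=1+3(d+1)\lambda^{-1/4}$. Since $e^{64}\le\kappa^{93}$, the prefactor is at most $K$. Jensen's inequality gives $\mathbb E\rho^\sigma\ge x^{\kappa_0}$, and (5) follows.

Concavity also gives $u\chi'(u)\le\chi(u)$, which implies $m_u\le(1+u)(b+D/u)$. Taking $u=1/\lambda$ and $\eta=1/4$ proves (6). ∎

## 6 Imitation Learning from Short Demonstrations

Let $\phi_h=\phi(s_h,a_h)$ along an infinite expert trajectory, and ignore states that the expert never visits. By Assumption 1 and stationarity, there is a linear map $A$ with $A\mathcal K\subseteq\mathcal K$ and

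$$\mathbb E[\phi_{h+1}\mid s_0,a_0,\dots,s_h,a_h]=A\phi_h.$$

Estimating $A$ and iterating it would multiply the error by $H$. We instead take steps about as long as a demonstration.

A *schedule* consists of random times $t_1\le t_2\le\cdots$, called marks, and an index $J\ge1$ with $\mathbb P(J\ge j)=\theta^{j-1}$. The increments $t_{j+1}-t_j$ are identically distributed. These increments, $t_1$, $J$ and the trajectory are mutually independent. We require $t_J\sim\mathrm{Geo}(\gamma)$. With $R=\mathbb EA^{t_2-t_1}$ and $\mathbf v=\mathbb E\phi_{t_1}$, we then have

$$\mu=\mathbb E\phi_{t_J}=(1-\theta)\sum_{j\ge0}\theta^jR^j\mathbf v.$$

For geometric increments, this identity is a form of the expansion in the discount factor of [15].

> **Algorithm 1. Feature matching from short demonstrations.**
>
> **Input:** $n$ i.i.d. copies of $\phi_{t_1}$, and $n$ i.i.d. pairs $(X_i,Y_i)\in\mathcal K^2$ with $\mathbb E[Y|X]=RX$. Here $X=\phi(s,a)$, with $s$ drawn from some law $\bar\nu$ and $a\sim\pi_E(\cdot|s)$.
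>
> 1. Let $\hat{\mathbf v}$ be the average of the copies of $\phi_{t_1}$.
> 2. Let $\hat R$ minimize $\sum_i|Y_i-R'X_i|^2$ over linear maps $R'$ with $R'\mathcal K\subseteq\mathcal K$.
> 3. Set $\hat\mu=(1-\theta)\sum_{j\ge0}\theta^j\hat R^j\hat{\mathbf v}$.
> 4. Return a policy that minimizes $\|\Phi^\top d^\pi-\hat\mu\|_\Phi$.

**Remark 3.** Only Step 4 uses the dynamics. ILARL reads the demonstrations only through an estimate of $\mu$, so it can be run on $\hat\mu$ when the dynamics are unknown.

### 6.1 Analysis

For $U\subseteq\mathcal S$, let $J_U=\min\{j:s_{t_j}\in U\}$. The next lemma is a simulation lemma stopped on poorly covered states, in the manner of [7]. Its proof is in Appendix A.

**Lemma 3.** *There is a universal constant $C$ such that, with $\zeta_n^2=Cd^3\log(3n/\delta)/n$, the following holds with probability $1-\delta/2$. For all $U\subseteq\mathcal S$,*

$$\|\hat\mu-\mu\|_\Phi\le\zeta_n+2\,\mathbb P(J_U\le J)+\frac{\zeta_n}{1-\theta}\Big(\sum_{s\notin U}\frac{\nu_\gamma(s)^2}{\bar\nu(s)}\Big)^{1/2}.$$

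The *geometric schedule* has $\theta=1-1/\kappa$, and $t_1$ and all increments have law $\mathrm{Geo}(\rho)$. It can be generated as follows. At time $h$, advance to $h+1$ with probability $\rho$. Otherwise place a mark at $h$, stop with probability $1-\theta$, and if not stopped, repeat at the same time $h$. The probability of eventually advancing from $h$ is $\rho/(1-(1-\rho)\theta)=\gamma$. Hence $t_J\sim\mathrm{Geo}(\gamma)$, as required.

Given $U$, kill the expert's state chain with probability $q=1-\rho/\gamma\le1-\rho$ at each visit to $U$. Let $\sigma_U$ be the lifetime, so that $\sigma_U-1$ is the time of the fatal visit. Set $x(U)=\mathbb E\gamma^{\sigma_U}$. The killed kernel has rank at most $d$ under Assumption 1. It has nonnegative rank at most $d$ under Assumption 2.

**Lemma 4.** *For the geometric schedule with $\kappa\ge2$,*

$$\nu_\gamma(U)\le\mathbb P(J_U\le J)\le4x(U).$$

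*Proof.* The event $s_{t_J}\in U$ implies $J_U\le J$, which gives the first inequality.

For the second, condition on the trajectory. A time spent outside $U$ is passed without stopping with probability $\gamma$. A time spent in $U$ is passed without a mark with probability $\rho=\gamma(1-q)$. Thus

$$\mathbb P(J_U\le J)=(1-\rho)\,\mathbb E\sum_h\gamma^h\mathbb 1_U(s_h)\prod_{t<h}\big(1-q\mathbb 1_U(s_t)\big)=\frac{1-\rho}{q}\,\mathbb E\gamma^{\sigma_U-1}.$$

Finally, $(1-\rho)/q=\kappa/(\kappa-1)\le2$ and $1/\gamma\le2$. ∎

*Proof of Theorem 2.* **Inputs.** We use the geometric schedule. The last feature $\phi_T$ of a demonstration is a copy of $\phi_{t_1}$.

Let $\rho'<\rho$ be the continuation probability with shortening factor $\kappa'=(1+1/d)\kappa$. For each demonstration, draw an independent $t\sim\mathrm{Geo}(\rho'/\rho)$, and keep the pair $(\phi_t,\phi_T)$ if $t\le T$. This happens with probability

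$$\frac{1-\rho'/\rho}{1-\rho'}=\frac1{d+1}.$$

Given that it happens, $t\sim\mathrm{Geo}(\rho')$ and $T-t\sim\mathrm{Geo}(\rho)$ are independent. So the kept pairs are valid inputs with $\bar\nu=\nu_{\rho'}$. By a Chernoff bound, $O(d(n+\log(1/\delta)))$ demonstrations give $n$ pairs with probability $1-\delta/2$.

**Coverage.** For every $U$,

$$\mathbb E(\rho')^{\sigma_U}\le q\sum_h(\rho')^h\,\mathbb P(s_h\in U)\le\bar\nu(U).$$

Apply (5) with $\rho'$ in place of $\rho$. By Lemma 5(b), this replacement multiplies $G_d$ by at most $(1+1/d)^d\le e$. Hence, whenever $x(U)>0$,

$$\bar\nu(U)\ge\frac1{\bar K\,G_d(x(U))}.\tag{7}$$

Under Assumption 2 we can take $\bar K=2e\kappa$. In general we can take $\bar K=2e\kappa^{1+O(d\lambda^{-1/4})}$, because the mean length at $\rho'$ is at least $\lambda/2\ge1$.

**Choice of $U$.** Define

$$\varepsilon_1=\varepsilon/32,\qquad W=16\bar K\varepsilon_1^2\,\Psi_d(\varepsilon_1)\ge1,\qquad U_\alpha=\{s:\nu_\gamma(s)>\alpha\bar\nu(s)\}.$$

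Suppose that $x=x(U_\alpha)\ge\varepsilon_1$. Lemma 4 and (7) give

$$\alpha\le\frac{\nu_\gamma(U_\alpha)}{\bar\nu(U_\alpha)}\le4\bar KxG_d(x)\le\frac W{\varepsilon_1},\qquad \alpha\,\nu_\gamma(U_\alpha)\le16\bar Kx^2G_d(x)\le W.$$

Let $\alpha_\star$ be the least $\alpha\ge0$ with $x(U_\alpha)<\varepsilon_1$, and take $U=U_{\alpha_\star}$. Then $\alpha_\star\le W/\varepsilon_1$, and

$$\sum_{s\notin U}\frac{\nu_\gamma(s)^2}{\bar\nu(s)}\le\int_0^{\alpha_\star}\nu_\gamma(U_\alpha)\,d\alpha\le\int_0^{W/\varepsilon_1}\min\Big\{1,\frac W\alpha\Big\}\,d\alpha=W\log\frac e{\varepsilon_1}.\tag{8}$$

Lemma 4 also gives $\mathbb P(J_U\le J)\le4\varepsilon_1$. By Lemma 3,

$$\|\hat\mu-\mu\|_\Phi\le\frac\varepsilon4+2\kappa\zeta_n\sqrt{W\log(e/\varepsilon_1)}.$$

The right side is at most $\varepsilon/2$ for $n=\widetilde O\big(d^3\kappa^2\bar K\,\Psi_d(\varepsilon_1)\log(1/\delta)\big)$. Equation (1) concludes the proof. ∎

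## 7 Extension to Demonstrations of Fixed Length

Reweighting is now impossible, since late times are never observed. Inequality (6) shows that the early times still cover every set that matters.

*Proof of Theorem 3(ii).* Let $\lambda=\gamma H/\kappa\ge1$ and $\rho=\lambda/(1+\lambda)$. Set

$$\ell=\lceil136(d+1)(1+\lambda)\rceil,$$

so that $2\ell\le L$. Use the schedule with $\theta=\gamma^\ell$, increments equal to $\ell$, and $\mathbb P(t_1=h)\propto\gamma^h$ for $h<\ell$. Then $t_J\sim\mathrm{Geo}(\gamma)$. Since $\gamma^{-\ell}\ge1+\ell/(\gamma H)\ge1+1/\kappa$, we have $1-\theta\ge1/(\kappa+1)$.

Each demonstration supplies a copy of $\phi_{t_1}$ and a pair $(\phi_t,\phi_{t+\ell})$, with $t$ uniform on $\{0,\dots,\ell-1\}$. Thus $\bar\nu=\ell^{-1}\sum_{h<\ell}\mathbb P(s_h=\cdot)$.

Define $q$, $\sigma_U$ and $x(U)$ as in Section 6.1. By (6) and Markov's inequality for the law reweighted by $\rho^{\sigma_U}$,

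$$\mathbb E\rho^{\sigma_U}\le2\,\mathbb P(\sigma_U\le\ell)\le2q\ell\,\bar\nu(U)\le274(d+1)\,\bar\nu(U).$$

Under Assumption 2, inequality (5) and Lemma 5(c) give

$$x(U)^2\le\kappa B(\kappa)^d\,\mathbb E\rho^{\sigma_U}.$$

For $\kappa=2$, this holds without Assumption 2 by Jensen's inequality, since $\kappa_0\le2$. The bound $\nu_\gamma(U)\le4x(U)$ of Lemma 4 concerns only the expert's chain, so it still applies. Altogether,

$$\nu_\gamma(U)^2\le W\bar\nu(U)\quad\text{for all }U,\qquad W=O\big(d\kappa B(\kappa)^d\big).$$

In particular, $\alpha\,\nu_\gamma(U_\alpha)\le W$ for every $\alpha$.

Take $\varepsilon_1=(1-\theta)\varepsilon/8$ and $U=U_{W/\varepsilon_1}$. Then (8) holds, and a union bound over the marks gives

$$\mathbb P(J_U\le J)\le\frac{\nu_\gamma(U)}{1-\theta}\le\frac\varepsilon8.$$

By Lemma 3 and (1), $n=\widetilde O(d^3\kappa^2W\varepsilon^{-2})$ demonstrations suffice. ∎

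## 8 Conclusions

The requirement of full length demonstrations in [18] can be relaxed, but only to a limited extent. Geometric demonstrations can be halved, and fixed length demonstrations can be capped at $O(dH)$ steps for all accuracies. Shorter demonstrations can still give the rate $\varepsilon^{-2}$, at a price exponential in $d$.

Three questions remain open. We do not know whether the factor $\kappa^{O(d\lambda^{-1/4})}$ is needed for general linear MDPs. Under the in-expectation criterion, our bounds do not match when $\varepsilon$ is far below $y_\star^d$. Finally, our upper bounds are statistical, and we do not claim that Algorithm 1 runs in time independent of the number of states.

## References

[1] D. Aldous and L. Shepp. The least variable phase type distribution is Erlang. *Stochastic Models*, 1987.

[2] C. Dang, H. A. Just and R. Jia. Selecting long-horizon trajectories for reliable and efficient terminal-agent training. arXiv:2610.05831, 2026.

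[3] Y. Duan, Z. Jia and M. Wang. Minimax-optimal off-policy evaluation with linear function approximation. *ICML*, 2020.

[4] D. Foster, A. Block and D. Misra. Is behavior cloning all you need? Understanding horizon in imitation learning. *NeurIPS*, 2024.

[5] G. Horváth, I. Horváth and M. Telek. High order concentrated matrix-exponential distributions. *Stochastic Models*, 2020.

[6] C. Jin, Z. Yang, Z. Wang and M. Jordan. Provably efficient reinforcement learning with linear function approximation. *COLT*, 2020.

[7] M. Kearns and S. Singh. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 2002.

[8] A. Moulin, G. Neu and L. Viano. Optimistically optimistic exploration for provably efficient infinite-horizon reinforcement and imitation learning. *COLT*, 2025.

[9] A. Moulin, G. Neu and L. Viano. Inverse Q-learning done right: Offline imitation learning in $Q^\pi$-realizable MDPs. *NeurIPS*, 2025.

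[10] C. O'Cinneide. Phase-type distributions and majorization. *Annals of Applied Probability*, 1991.

[11] R. Poiani, A. M. Metelli and M. Restelli. Truncating trajectories in Monte Carlo reinforcement learning. *ICML*, 2023.

[12] N. Rajaraman, L. Yang, J. Jiao and K. Ramchandran. Toward the fundamental limits of imitation learning. *NeurIPS*, 2020.

[13] C.-H. Rhee and P. Glynn. Unbiased estimation with square root convergence for SDE models. *Operations Research*, 2015.

[14] U. Syed and R. Schapire. A game-theoretic approach to apprenticeship learning. *NeurIPS*, 2007.

[15] Y. Tang, M. Rowland, R. Munos and M. Valko. Taylor expansion of discount factors. *ICML*, 2021.

[16] A. Tran, A. Bibaut and N. Kallus. Inferring the long-term causal effects of long-term treatments from short-term experiments. *ICML*, 2024.

[17] L. Viano, A. Moulin, A. Huang, V. Cevher, P. Amortila and D. Foster. When does on-policy interaction help? Representational tradeoffs in value-based imitation learning. arXiv:2607.29617, 2026.

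[18] L. Viano, S. Skoulakis and V. Cevher. Imitation learning in discounted linear MDPs without exploration assumptions. arXiv:2405.02181, 2024.

## A Omitted Proofs

### A.1 Proof of Lemma 3

Fix a dataset on which the conclusion of Lemma 6 holds, and fix $\mathbf w$ with $\|\Phi\mathbf w\|_\infty\le1$. Define the linear function

$$f(y)=(1-\theta)\sum_{j\ge0}\theta^j\,\mathbf w^\top\hat R^jy.$$

Since $\hat R\mathcal K\subseteq\mathcal K$, we have $|f|\le1$ on $\mathcal K$, and hence $|f(y)|\le\|y\|_\Phi$ for all $y$. Moreover,

$$f(y)=(1-\theta)\mathbf w^\top y+\theta f(\hat Ry),\qquad f(\hat{\mathbf v})=\mathbf w^\top\hat\mu.$$

Along a fresh expert trajectory, let $y_j=\phi_{t_j}$. Telescoping gives

$$f(y_1)=\sum_{j<J_U}\theta^{j-1}\big(f(y_j)-\theta f(y_{j+1})\big)+\theta^{J_U-1}f(y_{J_U}),$$

where the last term is zero if $J_U=\infty$. The event $\{j<J_U\}$ is determined by the history up to the $j$th mark. Given that history, $y_{j+1}$ has mean $Ry_j$. Therefore

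$$f(\mathbf v)=\mathbb E\sum_{j<J_U}\theta^{j-1}\Big((1-\theta)\mathbf w^\top y_j+\theta f\big((\hat R-R)y_j\big)\Big)+\mathbb E\,\theta^{J_U-1}f(y_{J_U}).$$

Subtract $\mathbf w^\top\mu=(1-\theta)\mathbb E\sum_{j\ge1}\theta^{j-1}\mathbf w^\top y_j$, and use $\mathbb E\theta^{J_U-1}=\mathbb P(J_U\le J)$. We obtain

$$|f(\mathbf v)-\mathbf w^\top\mu|\le2\,\mathbb P(J_U\le J)+\frac1{1-\theta}\sum_{s\notin U}\nu_\gamma(s)\,\mathbb E_{a\sim\pi_E(\cdot|s)}\big\|(\hat R-R)\phi(s,a)\big\|_\Phi.$$

By Cauchy–Schwarz and Lemma 6, the last sum is at most

$$\zeta_n\Big(\sum_{s\notin U}\frac{\nu_\gamma(s)^2}{\bar\nu(s)}\Big)^{1/2}.$$

Finally, $|f(\hat{\mathbf v})-f(\mathbf v)|\le\zeta_n$. Taking the supremum over $\mathbf w$ proves the lemma. ∎

## B Technical Lemmas

**Lemma 5.** *Let $\kappa\ge1$ and $x\in(0,1)$.*

*(a) For real $k>0$ and $j\ge0$, we have $F_k(x)\le F_{k+j}(x)\le\kappa^jF_k(x)$.*

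*(b) $G_d(x)=F_k(x)$ for $k=\min\{d,\log_\gamma x\}$.*

*(c) If $\kappa\ge2$, then $x^2G_d(x)\le B(\kappa)^d$. Moreover, the formulas for $\Psi_d$ in Remark 1 hold.*

*Proof.* (a) The function $g(t)=\log(1+\kappa(e^t-1))$ is concave on $[0,\infty)$ and vanishes at $0$. So $\log F_k(x)=k\,g(k^{-1}\log(1/x))$ is nondecreasing in $k$. For the second inequality, write

$$xF_k(x)=\big(\kappa-(\kappa-1)x^{1/k}\big)^k.$$

The base lies in $[1,\kappa]$ and is nonincreasing in $k$.

(b) At $k=\log_\gamma x$ we have $F_k(x)=\rho^{-k}=x^{-\kappa_0}$. The claim follows from (a).

(c) With $y=x^{1/d}$, we have

$$x^2F_d(x)=\big(\kappa y-(\kappa-1)y^2\big)^d.$$

The quadratic attains its maximum $B(\kappa)$ at $y_\star$, which proves the bound.

If $\kappa\le2$, then $x^2G_d(x)\le x^{2-\kappa_0}\le1$, with equality at $x=1$. Hence $\Psi_d(\varepsilon)=\varepsilon^{-2}$.

If $\kappa>2$ and $y_\star\le\gamma$, then (b) gives $G_d=F_d$ at $x_\star=y_\star^d$. Thus $x_\star^{2-\kappa_0}\ge x_\star^2G_d(x_\star)=B(\kappa)^d>1$, which forces $\kappa_0>2$. Both $x^2F_d(x)$ and $x^{2-\kappa_0}$ are therefore decreasing on $[x_\star,1]$. The two cases of the formula follow. ∎

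**Lemma 6.** *With probability $1-\delta/2$, the estimates of Algorithm 1 satisfy*

$$\|\hat{\mathbf v}-\mathbf v\|_\Phi\le\zeta_n,\qquad \mathbb E_X\|(\hat R-R)X\|_\Phi^2\le\zeta_n^2.$$

*Proof.* We have $\mathbb E|\hat{\mathbf v}-\mathbf v|\le n^{-1/2}$. The first bound follows from McDiarmid's inequality and $\|\cdot\|_\Phi\le\sqrt d\,|\cdot|$.

For the second bound, let $\mathcal R=\{R':R'\mathcal K\subseteq\mathcal K\}$. This set contains $R$ and lies in the unit ball of the norm $\max_{y\in\mathcal K}|R'y|$. So it has a $1/n$-net of size at most $(3n)^{d^2}$ in that norm.

For $R'\in\mathcal R$, define

$$Z(R')=|Y-R'X|^2-|Y-RX|^2.$$

Then $\mathbb EZ=\mathbb E|(R'-R)X|^2$, $|Z|\le4$ and $\mathbb EZ^2\le16\,\mathbb EZ$. Moreover, $Z$ is $4$-Lipschitz in $R'$. Let $\bar Z$ be its sample average. Bernstein's inequality and a union bound over the net show that, with probability $1-\delta/4$,

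$$\mathbb EZ(R')\le2\bar Z(R')+O\Big(\frac{d^2\log(3n/\delta)}n\Big)\qquad\text{for all }R'\in\mathcal R.$$

Since $\bar Z(\hat R)\le0$ and $\|\cdot\|_\Phi^2\le d\,|\cdot|^2$, the second bound follows. ∎
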